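# The exact rate of maximum likelihood estimation for mixtures of log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a mixture of $K\ge2$ log-concave densities on $\mathbb R^d$ is unbounded, so it must be maximized under a constraint. We require the modal heights of the components to differ by a factor of at most $e^B$. For large $n$ and $2\le K\le n/(\log n)^5$, the worst-case squared Hellinger risk of the resulting estimator over this class is shown to be $\min\{1,r_d(n/K)+KB/n\}$, up to constants depending only on $d$. Here $r_d(m)$ equals $m^{-4/5}$ for $d=1$, $m^{-2/3}(\log em)^{1/3}$ for $d=2$, and $m^{-2/(d+1)}$ for $d\ge3$. No estimator improves on the order $r_d(n/K)$. For fixed $K\ge2$ and $B=B_n\to\infty$, the estimator is consistent at every $K$-component mixture if and only if $B_n=o(n)$. These results strengthen the consistency theorem of Hu, Wu and Yao, whose constraint we also correct.

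*Keywords:* Consistency, Log-concave maximum likelihood estimator (LCMLE), Minimax rate, Mixture model.

## 1. Introduction

Mixtures of log-concave densities describe a heterogeneous population without fixing a parametric form for its subpopulations. Let $\mathcal G$ be the set of upper semicontinuous log-concave densities on $\mathbb R^d$. The model is

$$\mathcal F_K=\Big\{f=\sum_{j=1}^K\lambda_jg_j:\ g_j\in\mathcal G,\ \lambda_j\ge0,\ \sum_{j=1}^K\lambda_j=1\Big\}.\tag{1.1}$$

Chang & Walther (2007) and Cule *et al.* (2010) fitted it by EM-type algorithms.

One component can collapse onto an observation, so the likelihood is unbounded. Following Hathaway (1985), Hu, Wu & Yao (2016) constrained the modal heights of the components. They stated that the constrained log-concave maximum likelihood estimator (LCMLE) exists and is consistent. They gave no rate, and they left the choice of the constraint open.

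Much more is known when $K=1$. The squared Hellinger risk of the LCMLE is $O(n^{-4/5})$ for $d=1$ and $O(n^{-2/(d+1)}\log n)$ for $d\ge2$, and these exponents are optimal; see Doss & Wellner (2016), Kim & Samworth (2016), Kur *et al.* (2019) and Han (2021).

For mixtures, Balabdaoui & Doss (2018) obtained rates for two translates of one symmetric log-concave density on the line. Also on the line, Acharya *et al.* (2017) and Compton & Li (2026) gave fast piecewise polynomial estimators. The latter has squared Hellinger error $O\{(K\log n/n)^{4/5}\}$ with no restriction on the heights, but it need not belong to (1.1). Ki *et al.* (2026) studied a different multimodal relaxation of univariate log-concavity. For parametric location-scale mixtures, Tanaka & Takemura (2006) proved consistency under constraints that weaken rapidly with $n$.

We know of no published rate for maximum likelihood in the general model (1.1). This paper determines the order of its worst-case risk in every dimension, jointly in the sample size, the number of components $2\le K\le n/(\log n)^5$, and the constraint. The result shows how loose the constraint can be before rate optimality is lost, and before consistency is lost.

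The arguments for $K=1$ do not carry over. The level sets of a mixture are not convex. Moreover, no single affine map standardizes all the components, and even the constrained class has infinite entropy. We show instead that every candidate component either matters at only a bounded number of observations, or lies near one of polynomially many nonrandom affine positions.

Section 2 defines the estimator and Section 3 states the results. Section 4 comments on EM-type algorithms, and Section 5 concludes. All lemmas and proofs are in the appendices.

## 2. Log-concave maximum likelihood estimator

For a mixture written as in (1.1), put $M_j=\log\max g_j$, $M_{(1)}=\min_jM_j$ and $M_{(K)}=\max_jM_j$. Given observations $X_1,\dots,X_n$, write $\ell_n(f)=\sum_i\log f(X_i)$.

Hu *et al.* (2016) imposed $|M_{(1)}/M_{(K)}|\ge\eta$ for some $\eta\in(0,1]$. This does not bound the likelihood when $K\ge3$. Take normal components with equal weights. Let $M_1=-t$, let the second component be centered at $X_1$ with $M_2=t$, and keep the others fixed. For large $t$ we have $|M_{(1)}/M_{(K)}|=1$, while $\ell_n(f)\ge t-O(1)$. Their Theorem 1 therefore fails as stated for $K\ge3$.

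We constrain the ratio of the heights themselves, which is the direct analogue of Hathaway's condition and is affine invariant. For $0\le B<\infty$, let $\mathcal F_{K,B}$ consist of the members of $\mathcal F_K$ that have a representation with

$$M_{(K)}-M_{(1)}\le B.\tag{2.1}$$

For a distribution $Q$, define

$$L(Q)=\sup_{f\in\mathcal F_{K,B}}\int\log f\,dQ.\tag{2.2}$$

An LCMLE $\hat f_n$ is any maximizer of $\ell_n$ over $\mathcal F_{K,B}$. Risk statements apply to every measurable choice. Corollary 2 below treats the original constraint for $K=2$.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\mathrm{KL}(f,g)=\int f\log(f/g)$ and $Q\varphi=\int\varphi\,dQ$.

## 3. Theoretical properties

We begin with existence and consistency for general distributions, under the following assumptions.

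(A1) $\int\|x\|\,dQ<\infty$.

(A2) No union of $K$ hyperplanes has $Q$-measure one.

(A3) The restriction of $Q$ to each hyperplane is zero or has bounded support.

Let $D_1$ denote the Mallows (Wasserstein-1) distance.

**Theorem 1.** *Let $Q$ satisfy (A1). If (A2) fails, then $L(Q)=\infty$. If (A2) and (A3) hold, then $L(Q)$ is finite and attained, and $L(Q_n)\to L(Q)$ whenever $D_1(Q_n,Q)\to0$.*

*In the latter case, suppose also that $d=1$ or that all hyperplanes are $Q$-null. If $f_n\in\mathcal F_{K,B}$ and $Q_n\log f_n\to L(Q)$, then every subsequence of $(f_n)$ has a further subsequence converging almost everywhere and in $L_1$ to a maximizer in (2.2).*

From now on, $X_1,\dots,X_n$ are independent with distribution $Q_0$ and density $f_0$. Except in Appendix B, $Q_n$ is their empirical distribution. It satisfies (A1)–(A3) almost surely when $n>Kd$, so $\hat f_n$ exists. For $m\ge1$, put

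$$r_d(m)=\begin{cases}m^{-4/5},&d=1,\\ m^{-2/3}(\log em)^{1/3},&d=2,\\ m^{-2/(d+1)},&d\ge3.\end{cases}$$

The next result is a likelihood ratio inequality of the kind introduced by Wong & Shen (1995). It requires no constraint on the mixture and no assumption on $f_0$.

**Theorem 2.** *Let $f_0$ be any density, $n\ge2$ and $K\le n$. With probability at least $1-Cn^{-2}$, every $f=\sum_j\lambda_jg_j\in\mathcal F_K$ satisfies*

$$\ell_n(f)-\ell_n(f_0)\le-\frac n{32}h^2(f,f_0)+C\Big\{nr_d(n/K)+K\log n+\sum_{j=1}^K\Gamma_j\Big\},\tag{3.1}$$

*where $\Gamma_j=\max_i\log_+\{g_j(X_i)/f_0(X_i)\}$.*

For bounded $f_0$, put $H_0=\sup f_0$ and $\Delta=\log\{H_0(\int\sqrt{f_0})^2\}\in[0,\infty]$. Our main result is the following.

**Theorem 3.** *There is $n_0=n_0(d)$ such that the following hold for $n\ge n_0$, $2\le K\le n/(\log n)^5$ and $B\ge0$, with $r=r_d(n/K)$.*

*(a) Let $f_0$ be any bounded density with $\Delta<\infty$. With probability at least $1-Cn^{-2}$, every $f\in\mathcal F_{K,B}$ satisfies*

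$$h^2(f,f_0)\le C\Big\{\frac{(\ell_n(f_0)-\ell_n(f))_+}n+r+\frac{K(B+\Delta)}n\Big\}.\tag{3.2}$$

*Moreover,*

$$Eh^2(\hat f_n,f_0)\le C\Big\{\inf_{f\in\mathcal F_{K,B}}\mathrm{KL}(f_0,f)+r+\frac{K(B+\Delta)}n\Big\}.\tag{3.3}$$

*(b) Every estimator $\tilde f_n$ satisfies $\sup_{f_0\in\mathcal F_{K,0}}Eh^2(\tilde f_n,f_0)\ge cr$.*

*(c) The LCMLE satisfies*

$$c\min\Big\{1,r+\frac{KB}n\Big\}\le\sup_{f_0\in\mathcal F_{K,B}}Eh^2(\hat f_n,f_0)\le C\min\Big\{1,r+\frac{KB}n\Big\}.\tag{3.4}$$

In this range of $n$ and $K$, the LCMLE thus attains the rate $r$ exactly when $B=O(nr/K)$, and it is then minimax rate optimal over $\mathcal F_{K,B}$. If $B$ grows with $n$, no bound on the heights of the true components needs to be known.

**Corollary 1.** *Fix $K\ge2$ and let $B=B_n\to\infty$. For every $f_0\in\mathcal F_K$,*

$$h^2(\hat f_n,f_0)=O\{r_d(n)+B_n/n\}\quad\text{almost surely}.$$

*The LCMLE is Hellinger consistent at every $f_0\in\mathcal F_K$, almost surely or in probability, if and only if $B_n=o(n)$.*

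For example, $B_n=\log n$ gives the rate $r_d(n)$ at every $f_0\in\mathcal F_K$.

The last result concerns the condition

$$\min_j|M_j|\ge\eta M_{(K)}.\tag{3.5}$$

For $K=2$, this follows from the constraint of Hu *et al.* (2016). For every $K$, it follows from that constraint with the absolute value removed.

**Corollary 2.** *Fix $K\ge2$, $\eta\in(0,1]$ and $f_0\in\mathcal F_K$. Almost surely, $h^2(f,f_0)=O\{r_d(n)\}$ uniformly over all $f\in\mathcal F_K$ that satisfy (3.5) and $\ell_n(f)\ge\ell_n(f_0)$.*

## 4. EM-type algorithm

An EM-type algorithm such as that of Chang & Walther (2007) need not find a global maximizer. Inequality (3.2) holds simultaneously over $\mathcal F_{K,B}$, so it applies to any iterate that satisfies (2.1).

In the setting of Theorem 3, suppose that $f_0\in\mathcal F_{K,B}$ and $B\le nr/K$. With probability at least $1-Cn^{-2}$, every such iterate with $\ell_n(f)\ge\ell_n(f_0)-nr$ has $h^2(f,f_0)\le Cr$. We do not prove that the algorithm reaches this likelihood level.

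## 5. Conclusion

For large $n$ and $2\le K\le n/(\log n)^5$, the worst-case risk of the constrained LCMLE has two parts. The first is the cost of estimating a log-concave density from $n/K$ observations, which no estimator avoids. The second, $KB/n$, arises because the likelihood can gain by spending components on single observations.

Our results concern the mixture density. The model (1.1) is not identifiable, so recovering its components requires further assumptions.

## Appendix A: Lemmas

Lemma 1 collects known results. Lemmas 2–4 are entropy and chaining tools, which we prove in the form needed and for which we claim no priority. Lemmas 5 and 6 handle the unknown positions of the components. A bracket $[l,u]$ is the set of functions lying between $l$ and $u$ at every point.

**Lemma 1.**

*(a) (Kim & Samworth, 2016.) There is $a=a(d)$ such that every $g\in\mathcal G$ has a position $\theta=(A,v)$, with $A$ invertible, for which*

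$$g(x)\le e_\theta(x):=|\det A|\,e^{a-\|Ax-v\|}.$$

*(b) (Cule & Samworth, 2010; Dümbgen et al., 2011.) Suppose $g_n\in\mathcal G$ and $g_n(x)\le b_1e^{-b_2\|x\|}$ for fixed $b_1,b_2>0$. Then, along a subsequence, $g_n\to g\in\mathcal G$ almost everywhere, and $\limsup g_n(x_n)\le g(y)$ whenever $x_n\to y$.*

*(c) (Bronshtein, 1976.) For $0<\gamma\le1$, there is a family of pairs $(\Omega^-,\Omega^+)$ with $\mathrm{Leb}(\Omega^+\setminus\Omega^-)\le\gamma$ such that every convex subset of the unit ball lies between the members of some pair. The family has size at most $\exp(C\gamma^{-(d-1)/2})$ for $d\ge2$, and $C\gamma^{-2}$ for $d=1$.*

*(d) (Gao & Wellner, 2017, Theorems 1.1 and 1.5 of the arXiv version.) Consider the concave functions from a convex body $\Omega$ to $[0,1]$. If $\Omega$ can be triangulated into at most three simplices, then for every $\tau>0$ they are covered by $\exp(C\tau^{-d/2})$ brackets with $\int_\Omega(u-l)^2\le\tau^2\mathrm{Leb}(\Omega)$. If $\Omega$ lies in the unit ball, $d\ge2$ and $p>d/(d-1)$, then for $0<\gamma\le1$ they are covered by $\exp(C_{d,p}\gamma^{-(d-1)/2})$ brackets with $\int_\Omega(u-l)^p\le\gamma$.*

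In (a), let $M=\log\max g$. Then $e^{M-a}\le|\det A|\le Ce^M$, where the upper bound follows from $1\le\int\min\{e^M/|\det A|,e^{a-\|y\|}\}\,dy$. Hence

$$|\det A|\asymp e^M,\qquad g(x)\le Ce^{M-\|Ax-v\|},\qquad\int\sqrt g\le Ce^{-M/2}.\tag{A.1}$$

In (b), the two conclusions and the common envelope give $\max g_n\to\max g$. In (c), by taking convex hulls and shrinking slightly, we may take each $\Omega^-$ to be empty or a smooth strictly convex body.

Define

$$(p,\mathcal H(\gamma))=\begin{cases}(2,\ \gamma^{-1/4}),&d=1,\\ (2,\ \gamma^{-1/2}\log^{1/2}(e/\gamma)),&d=2,\\ \big(\tfrac{2d+1}{2d-2},\ \gamma^{-(d-1)/2}\big),&d\ge3,\end{cases}\qquad\alpha=\frac{2d+1}4.$$

Then $1<p\le2$ and $\alpha<p/(p-1)$, and $p>d/(d-1)$ when $d\ge3$. For $0<\gamma\le1$, $k\ge0$ and $m\ge1$, direct calculation gives

$$\mathcal H(\gamma2^{-kp})\le C2^{k\alpha}\mathcal H(\gamma),\qquad\mathcal H(r_d(m))\le m\,r_d(m).\tag{A.2}$$

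**Lemma 2.** *Let $d=2$, $0<\gamma\le1$, and let $\Omega$ be a smooth strictly convex body in the unit disc. The concave functions $\chi:\Omega\to[0,1]$ are covered by $\exp\{C\mathcal H(\gamma)\}$ brackets with $\int_\Omega(u-l)^2\le C\gamma$.*

**Proof.** The points at which $\Omega$ touches its circumscribed axis-parallel rectangle divide $\Omega$ into a quadrilateral and four caps. Lemma 1(d) handles the quadrilateral. Each cap lies in a corner triangle of area at most 2. Map this triangle affinely onto the one with vertices $(0,0)$, $(1,0)$, $(1/2,-1/2)$. It then suffices to treat

$$\{(x,y):0\le x\le1,\ b(x)\le y\le0\},$$

where $b$ is convex and $C^1$, $b(0)=b(1)=0$, $b'(0)=-1$ and $b'(1)=1$.

*Cells.* Put $s(x)=(x+b'(x)+1)/3$, $z(x,y)=\sqrt{y-b(x)}$ and $\Phi=(s,z)$. For $k\ge3$, divide $[0,1]$ into $2^k$ intervals $I$, on each of which $s$ increases by $2^{-k}$. Both $x$ and $b'$ increase by at most $3\cdot2^{-k}$ on $I$. The chord $b_I$ of $b$ over $I$ therefore satisfies $0\le b_I-b\le9\cdot4^{-k}$. Define cells of level $k$ by

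$$P=\{(x,y):x\in I,\ 7\cdot4^{-k}\le y-b_I(x)\le64\cdot4^{-k},\ y\le0\},$$

and discard those of area zero. Each cell is a convex polygon inside the cap, with at most five sides and area at most $C8^{-k}$. On it, $2\le2^kz\le9$. Up to a null set, the cells of level $k$ cover the part of the cap where $4\le2^kz\le8$. Hence levels $3,\dots,N$ leave uncovered an area of at most $16\cdot4^{-N}$.

*Oscillations.* Write $k(P)$ for the level of $P$. We claim that

$$\sum_P2^{-k(P)}\big(\sup_P\chi-\inf_P\chi\big)\le C.\tag{A.3}$$

If $\inf_P\chi<t<\sup_P\chi$, then $P$ meets the boundary of the convex set $\{\chi\ge t\}$, which is also the boundary of its closure. By integration over $t\in[0,1]$, it suffices to show that $\sum_{P\cap\partial S\ne\emptyset}2^{-k(P)}\le C$ for every compact convex subset $S$ of the cap.

We first show that $\Phi(\partial S)$ has length at most $C$. The boundary $\partial S$ consists of two vertical segments, the graph of a concave function, and the graph of a convex function $\beta$. The coordinate $s$ is monotone on each piece. The coordinate $z\in[0,1]$ is monotone or unimodal on each of the first three pieces.

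On the last piece, let $x^*$ be an interior local maximizer of $z=\sqrt{\beta-b}$. Near $x^*$ we have $\beta(x)-\beta(x^*)\le b(x)-b(x^*)$, so the convex function $\beta$ has derivative $b'(x^*)$ at $x^*$. For all $x$ it follows that

$$z(x^*)^2-z(x)^2\le b(x)-b(x^*)-b'(x^*)(x-x^*)\le9\{s(x)-s(x^*)\}^2.$$

Thus $z(x^*)-z(x)\le3|s(x)-s(x^*)|$. Given any partition, delete points until the increments of $z$ alternate in sign. Then move each interior peak to a maximizer of $z$ between its neighbors. Neither step decreases the sum of absolute increments. Every increment except possibly the first and last now adjoins an interior local maximizer. The variation of $z$ is therefore at most $3+2$, which proves the length bound.

For each cell $P$ meeting $\partial S$, take a disc of radius $2^{-k(P)}$ centered at a point of $\Phi(P\cap\partial S)$. A disc of level $k$ lies in $\{1\le2^kz\le10\}$, within horizontal distance $2^{-k}$ of $s(I)$. These discs therefore have bounded overlap, and at most $C$ of them contain the whole connected curve $\Phi(\partial S)$. In each of the others, the curve has length at least $2^{-k(P)}$. This proves (A.3).

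*Brackets.* Choose $N\ge3$ with $4^{-N}\asymp\gamma$, and put $\tau_k=2^{k-N}N^{-1/2}$. On each cell of level $k\le N$, round $\inf_P\chi$ down and $\sup_P\chi$ up to multiples of $\tau_k$. The logarithm of the number of outcomes is at most

$$\sum_{k\le N}2^{k+1}\log(2+1/\tau_k)\le C2^N\sqrt N.$$

Fix an outcome, and let $R_P\le\sup_P\chi-\inf_P\chi+2\tau_k$ be the length of the rounded range. Lemma 1(d) gives $\exp(CR_P/\tau_k)$ brackets on $P$ with $\int_P(u-l)^2\le\tau_k^2\mathrm{Leb}(P)$. By (A.3),

$$\sum_PR_P/\tau_{k(P)}\le C2^N\sqrt N\le C\mathcal H(\gamma).$$

Use the bracket $[0,1]$ off the cells. The total squared error is at most $C4^{-N}+C\sum_{k\le N}2^k8^{-k}\tau_k^2\le C4^{-N}$. ∎

For finite-valued functions $0\le l\le u$, put $\rho(l,u)=\int(u^{1/p}-l^{1/p})^p$. This quantity is homogeneous of degree one, and it is unchanged when $l$ and $u$ are transformed affinely as densities. Minkowski's inequality and $p\le2$ give, respectively,

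$$\rho\Big(\sum_jl_j,\sum_ju_j\Big)\le\sum_j\rho(l_j,u_j),\qquad h^2(l,u)\le\rho(l,u).\tag{A.4}$$

**Lemma 3.** *Let $\Psi$ be the set of upper semicontinuous log-concave functions with $0\le\psi(y)\le e^{-\|y\|/2}$. For $0<\gamma\le1$, it is covered by $\exp\{C\mathcal H(\gamma)\}$ brackets with $\rho\le\gamma$.*

**Proof.** First consider functions with values in $[0,1]$ that are concave on some convex subset of the unit ball and vanish elsewhere. Choose $(\Omega^-,\Omega^+)$ by Lemma 1(c). On $\Omega^-$, use Lemma 2 if $d=2$ and Lemma 1(d) otherwise. On $\Omega^+\setminus\Omega^-$, use $[0,1]$. This gives $\exp\{C\mathcal H(\gamma)\}$ brackets, with values in $[0,1]$ and $\int(u-l)^p\le C\gamma$.

Now slice $w=\psi^{1/p}$ along its level sets, in the spirit of Kim & Samworth (2016):

$$w=\sum_{k\ge1}e^{-k}(e^{\chi_k}-1),\qquad\chi_k=\min\{(\log w+k)_+,1\}.$$

The function $\chi_k$ is concave on the convex set $\{w\ge e^{-k}\}\subset\{\|y\|\le4k\}$ and vanishes elsewhere. Rescale it to the unit ball and apply the first paragraph with $\gamma e^{k/2}$ in place of $\gamma$. Once $\gamma e^{k/2}>1$, use the single bracket from zero to the indicator of the ball.

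The resulting brackets for $w$ have $L_p$ width at most $C\sum_ke^{-k}(k^d\gamma e^{k/2})^{1/p}\le C\gamma^{1/p}$. The logarithm of their number is at most $C\mathcal H(\gamma)\sum_ke^{-k/8}$. Take $p$th powers and replace $\gamma$ by $\gamma/C$. ∎

The next lemma uses the function $Y_f=\log\{(f+f_0)/(2f_0)\}$ (see van de Geer, 2000) and chaining with adaptive truncation (Ossiander, 1987). Brackets in a norm weaker than $L_2$ were used for related purposes by Kur *et al.* (2019) and Han (2021).

**Lemma 4.** *Let $\epsilon\ge1/n$, and let $\mathcal C$ be a class of nonnegative functions with integral at most one. Suppose that, for each integer $k\ge0$, it is covered by at most $\exp(n\epsilon2^{k\alpha})$ brackets with $\rho\le\epsilon2^{-kp}$. Then, with probability at least $1-Ce^{-n\epsilon}$, every $f\in\mathcal C$ satisfies*

$$Q_nY_f\le-\frac1{32}h^2(f,f_0)-\frac12\Big(1-\int f\Big)+C\epsilon.$$

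**Proof.** Let $\bar f=(f+f_0)/2$. Since $\log t\le2(\sqrt t-1)$ and $|\sqrt{\bar f}-\sqrt{f_0}|\ge|\sqrt f-\sqrt{f_0}|/4$,

$$Q_0Y_f\le-h^2(\bar f,f_0)-\Big(1-\int\bar f\Big)\le-\frac1{16}h^2(f,f_0)-\frac12\Big(1-\int f\Big).\tag{A.5}$$

Choose a bracket containing $f$ at each level, and let $[l_k,u_k]$ be the intersection of those at levels $0,\dots,k$. There are at most $\exp(Cn\epsilon2^{k\alpha})$ choices up to level $k$.

*The start of the chain.* For $y\ge-\log2$ and $0<s\le1$, we have $e^{sy}-1-sy\le Cs^2(e^{y/2}-1)^2$. Hence

$$\log Q_0\exp\{s(Y_{l_0}-Q_0Y_{l_0})\}\le Cs^2h^2(l_0,f_0).$$

By Chernoff's bound and a union bound, with probability at least $1-e^{-n\epsilon}$ every $l_0$ satisfies $(Q_n-Q_0)Y_{l_0}\le Cs\,h^2(l_0,f_0)+2\epsilon/s$. By (A.4), $h^2(l_0,f_0)\le2h^2(f,f_0)+2\epsilon$. A small fixed $s$ thus gives

$$(Q_n-Q_0)Y_{l_0}\le\frac1{32}h^2(f,f_0)+C\epsilon.\tag{A.6}$$

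*The links.* Let $\omega_k=Y_{u_k}-Y_{l_k}$. The map $t\mapsto\log(1+t^p)$ is 2-Lipschitz on $[0,\infty)$, so $Q_0\omega_k^p\le4\epsilon2^{-kp}$. Fix $\beta\in(\alpha,p/(p-1))$ and put $\tau_k=2^{-k\beta}$. Take $N\ge1$ so large that $(4\epsilon)^{1/p}2^{-N}\le\epsilon$. Let $\nu(x)$ be the first $k<N$ with $\omega_k(x)>\tau_k$, or $N$ if there is none. Define

$$\zeta_k=\omega_k1\{\nu=k\}\quad(k\ge0),\qquad W_k=(Y_{l_k}-Y_{l_{k-1}})1\{\nu\ge k\}+\zeta_k\quad(k\ge1).$$

By telescoping, $\sum_{k=1}^N(W_k-\zeta_k)\le Y_f-Y_{l_0}\le\zeta_0+\sum_{k=1}^NW_k$. Therefore

$$(Q_n-Q_0)(Y_f-Y_{l_0})\le Q_n\zeta_0+\sum_{k=1}^N\{(Q_n-Q_0)W_k+Q_0\zeta_k\}.\tag{A.7}$$

Put $\delta=p-\beta(p-1)>0$. For $k<N$ we have $Q_0\zeta_k\le\tau_k^{1-p}Q_0\omega_k^p\le4\epsilon2^{-k\delta}$. Also $Q_0\zeta_N\le\epsilon$.

The brackets are nested, so $0\le W_k\le\min(\omega_{k-1},\tau_{k-1})$. Apply Chernoff's bound to $W_k/\tau_{k-1}$, using $e^y\le1+y+y^2$ on $[0,1]$. With probability at least $1-\exp(-n\epsilon2^{k\alpha})$, every possible $W_k$ satisfies

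$$(Q_n-Q_0)W_k\le\tau_{k-1}^{1-p}Q_0\omega_{k-1}^p+C\tau_{k-1}\epsilon2^{k\alpha}\le C\epsilon\big(2^{-k\delta}+2^{-k(\beta-\alpha)}\big).$$

Finally, on $\{\omega_0>1\}$ we have $u_0>el_0$, and hence $u_0-l_0\le C(u_0^{1/p}-l_0^{1/p})^p$. Since $e^{\omega_0}-1\le(u_0-l_0)/f_0$, this gives $Q_0(e^{\zeta_0}-1)\le C\epsilon$. With probability at least $1-e^{-n\epsilon}$, every possible $\zeta_0$ then satisfies $Q_n\zeta_0\le C\epsilon$.

Thus (A.7) is at most $C\epsilon$, outside events of total probability at most $Ce^{-n\epsilon}$. Add (A.5) and (A.6). ∎

Put $\epsilon_n=1/(2n^2)$.

**Lemma 5.** *There is an integer $N_d$ such that, with probability at least $1-Cn^{-2}$, every set*

$$E=\{x:f_0(x)>0,\ \|Ax-v\|\le s-\sigma\log f_0(x)\},\qquad s\in\mathbb R,\ \sigma\in\{0,1\},$$

*with $Q_0(E)\le\epsilon_n$ contains at most $N_d$ observations.*

**Proof.** Each such set is defined by two polynomial inequalities of degree at most two in $(x,\log f_0(x))$. The class therefore has Vapnik–Chervonenkis dimension at most some $V=V(d)$.

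We use the classical double sampling argument. Draw $n^2$ further observations. A given set of mass at most $\epsilon_n$ misses all of them with probability at least $1/2$. The failure probability is thus at most twice the probability that some set contains more than $N_d$ original observations and no new ones.

Condition on the unordered pooled sample. By Sauer's lemma, the class picks out at most $(3n^2)^V$ subsets. A given subset with more than $N_d$ elements lies inside the original sample with probability at most $n^{-N_d}$. Take $N_d=2V+2$. ∎

For a position $\theta$, let $E_\theta=\{x:0<f_0(x)\le ne_\theta(x)\}$. This set has the form in Lemma 5. Call $\theta$ *heavy* if $Q_0(E_\theta)>\epsilon_n$, and *light* otherwise.

**Lemma 6.** *For $n\ge2$ there is a nonempty set $\Theta$ of at most $n^C$ positions, depending only on $f_0$ and $n$, with the following property. For every heavy $\theta$, some $(A',v')\in\Theta$ satisfies*

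$$e_\theta(x)\le C_1|\det A'|\,e^{-\|A'x-v'\|/2}\quad\text{for all }x,$$

*where $C_1=C_1(d)\ge1$.*

**Proof.** We may assume that heavy positions exist. Suppose that $\theta_1,\dots,\theta_J$ are heavy and that $Q_0(E_{\theta_i}\cap E_{\theta_j})\le\epsilon_n^2/2$ for $i\ne j$. The function $S=\sum_j1_{E_{\theta_j}}$ satisfies $Q_0S\ge J\epsilon_n$ and

$$(Q_0S)^2\le Q_0(S^2)\le Q_0S+J^2\epsilon_n^2/2\le Q_0S+(Q_0S)^2/2.$$

Hence $Q_0S\le2$ and $J\le4n^2$. Fix a maximal family of this kind. Every heavy $\theta=(A,v)$ has $Q_0(E_\theta\cap E_{\theta_j})>\epsilon_n^2/2$ for some $j$, and then

$$\int\min(e_\theta,e_{\theta_j})\ge\delta:=\frac1{8n^5}.$$

Change coordinates so that $\theta_j=(I,0)$. Choose $R=C/\delta$ with $\int_{\|y\|>R}e^{a-\|y\|}dy\le\delta/4$, and let $W=\{x:\|x\|\le R,\ \|Ax-v\|\le R\}$. Then $\int_W\min(e_\theta,e_{\theta_j})\ge\delta/2$. So both $W$ and $AW-v$ have volume at least $e^{-a}\delta/2$.

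These two sets lie in the ball of radius $R$, and in slabs of widths $2R/\|A\|$ and $2R/\|A^{-1}\|$, respectively. It follows that $\|A\|,\|A^{-1}\|\le n^C$. Since $W\ne\emptyset$, also $\|v\|\le R+R\|A\|\le n^C$.

Round the entries of $(A,v)$ to a grid of mesh $n^{-C'}$, obtaining $(A',v')$. For large $C'=C'(d)$, the matrix $A'$ is invertible, and $T=A(A')^{-1}$ satisfies $\|T-I\|\le1/2$ and $\|Tv'-v\|\le1$. Thus

$$\|Ax-v\|\ge\tfrac12\|A'x-v'\|-1,\qquad|\det A|\le(3/2)^d|\det A'|.$$

At most $n^C$ grid points occur for each $j$. Let $\Theta$ collect them, expressed in the original coordinates. ∎

## Appendix B: Proof of Theorem 1

The outline follows Dümbgen *et al.* (2011) and Hu *et al.* (2016). The additional work is to preserve the constraint and to handle components that degenerate.

Suppose $Q$ is carried by hyperplanes $H_1,\dots,H_K$. In Euclidean coordinates $y$ with $H_j=\{y_1=0\}$, take $g_j=t2^{-d}\exp(-t|y_1|-|y_2|-\dots-|y_d|)$. These densities have equal heights. By (A1), their equally weighted mixture has $Q\log f\ge\log t-O(1)$. Hence $L(Q)=\infty$.

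Now assume (A1)–(A3) and $D_1(Q_n,Q)\to0$. The density proportional to $e^{-\|x\|}$ shows that $L(Q)>-\infty$.

*Lower semicontinuity.* Fix $f=\sum_j\lambda_je^{\phi_j}\in\mathcal F_{K,B}$ and $\epsilon>0$. The function $\phi_j^t(x)=\sup_y\{\phi_j(y)-t\|x-y\|\}$ is a concave $t$-Lipschitz majorant of $\phi_j$ with the same maximum. By Lemma 1(a) and dominated and monotone convergence, $\int e^{\phi_j^t}$ is finite and continuous in $t>0$. It tends to 1 as $t\to\infty$ and to $\infty$ as $t\to0$.

Choose $t_j$ so that this integral equals $1+\epsilon$. Then $\tilde f=\sum_j\lambda_j\exp(\phi_j^{t_j})/(1+\epsilon)$ satisfies (2.1). Moreover, $\log\tilde f$ is Lipschitz and is at least $\log f-\epsilon$. Hence $\liminf L(Q_n)\ge Q\log f-\epsilon$, and so $\liminf L(Q_n)\ge L(Q)$.

*Bounded heights.* Let $f_n=\sum_j\lambda_{nj}g_{nj}\in\mathcal F_{K,B}$, with $Q_n\log f_n$ bounded below. Let $(A_{nj},v_{nj})$ be a position of $g_{nj}$. Write $\bar M_n=\max_j\log\max g_{nj}$, which is at least $Q_n\log f_n$.

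The infimum $\delta_Q$ of $\int\operatorname{dist}(x,H_1\cup\dots\cup H_K)\,dQ$ over all hyperplanes is positive. Indeed, along a subsequence of a minimizing sequence, each hyperplane converges or escapes to infinity. If $\delta_Q=0$, Fatou's lemma would then contradict (A2). Distance functions are 1-Lipschitz, so $\delta_{Q_n}\ge\delta_Q/2$ eventually.

By (A.1), $\|A_{nj}\|\ge ce^{(\bar M_n-B)/d}$. Projecting on a leading singular vector gives a hyperplane $H_{nj}$ with $\|A_{nj}x-v_{nj}\|\ge\|A_{nj}\|\operatorname{dist}(x,H_{nj})$. Therefore, for large $n$,

$$Q_n\log f_n\le\bar M_n+C-c\,\delta_Q\,e^{(\bar M_n-B)/d}.$$

So $\bar M_n$ is bounded. Pass to a subsequence on which $\lambda_{nj}\to\lambda_j$ and $\log\max g_{nj}\to M_j\in\mathbb R$ for all $j$.

*Limits of the components.* If $(A_{nj},v_{nj})$ is bounded, then so is $A_{nj}^{-1}$, by (A.1). Along a further subsequence, Lemma 1(b) gives a limit $g_j\in\mathcal G$ of height $e^{M_j}$.

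Otherwise, call $j$ degenerate. Pass to a subsequence on which $t_n=\|A_{nj}\|+\|v_{nj}\|\to\infty$ and $(A_{nj},v_{nj})/t_n\to(A,v)\ne0$. Then $g_{nj}(x_n)\to0$ whenever $x_n\to y\notin Z_j:=\{y:Ay=v\}$. The set $Z_j$ lies in a hyperplane, and it is empty if $d=1$. By (A3), some closed box of volume $e^{-M_j}$ contains $Q$-almost all of $Z_j$. Let $g_j$ be uniform on this box.

Now $f=\sum_j\lambda_jg_j\in\mathcal F_{K,B}$. For $Q$-almost every $y$, we have $\limsup f_n(x_n)\le f(y)$ whenever $x_n\to y$. The $f_n$ are uniformly bounded, so Skorokhod's representation and Fatou's lemma give

$$\limsup Q_n\log f_n\le Q\log f.\tag{B.1}$$

Taking $Q_n=Q$ and a maximizing sequence shows that $L(Q)$ is finite and attained. Taking a subsequence with $Q_n\log f_n\to\limsup L(Q_n)$ shows that $L(Q_n)\to L(Q)$.

Under the last assumptions of the theorem, each $Z_j$ is $Q$-null. Then (B.1) also holds for the sum $f'$ of the nondegenerate terms $\lambda_jg_j$, so $Q\log f'\ge L(Q)$. Its mass $\mu$ is therefore positive, and $f'/\mu\in\mathcal F_{K,B}$. This gives $L(Q)\ge L(Q)-\log\mu$, so $\mu=1$. Hence $f'$ is a maximizer and $f_n\to f'$ almost everywhere. Scheffé's lemma gives convergence in $L_1$. ∎

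## Appendix C: Proof of Theorem 2

Write $r=r_d(n/K)\le1$. Let $\mathcal C$ consist of the functions with integral at most one that have the form

$$\sum_{j=1}^KC_1w_j|\det A_j|\,\psi_j(A_jx-v_j),$$

where $(A_j,v_j)\in\Theta$, $\psi_j\in\Psi$, $w_j\in\{1/K,2/K,\dots,1\}$ and $\sum_jw_j\le2$.

There are at most $n^{CK}$ choices of weights and positions. For each choice, bracket every $\psi_j$ by Lemma 3 with $\gamma=r2^{-kp}/(2C_1)$. By (A.4), this gives brackets for $\mathcal C$ with $\rho\le r2^{-kp}$. By (A.2), the logarithm of their number is at most $C(K\log n+nr)2^{k\alpha}$. So Lemma 4 applies with $\epsilon=C(r+K\log n/n)$, where we take $C\ge2$. The events of Lemmas 4 and 5 hold together with probability at least $1-Cn^{-2}$, and we work on their intersection.

Given $f=\sum_j\lambda_jg_j$, choose a position $\theta_j$ for each $g_j$. Write $f=f'+f''$, where $f'$ collects the terms with heavy positions. Round each $\lambda_j$ up to a positive multiple of $1/K$. Lemma 6 then shows that $f'\in\mathcal C$, with $\psi_j=0$ for light $\theta_j$. Since $h^2(f,f_0)\le2h^2(f',f_0)+2(1-\int f')$, Lemma 4 gives

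$$Q_nY_{f'}\le-\frac1{64}h^2(f,f_0)+C\epsilon.\tag{C.1}$$

The function $f''$ is at most the maximum of the $g_j$ with light positions. Also $g_j(X_i)\le f_0(X_i)/n$ when $X_i\notin E_{\theta_j}$. Hence

$$\log\Big(1+\frac{f''(X_i)}{f_0(X_i)}\Big)\le\frac1n+\sum_{j:\,\theta_j\text{ light}}1\{X_i\in E_{\theta_j}\}(\log2+\Gamma_j).$$

By Lemma 5, the sum over $i$ is at most $1+N_d\sum_j(\log2+\Gamma_j)$. Finally,

$$\tfrac12\log(f/f_0)\le Y_f\le Y_{f'}+\log(1+f''/f_0).$$

Summing over the observations and using (C.1) proves (3.1). ∎

## Appendix D: Proof of Theorem 3

Put $m=n/K\ge(\log n)^5$. Since $mr_d(m)\ge m^{1/5}$, we have $K\log n\le nr$. Take $n_0$ large enough that $Kd<n$ and $KN_d\le n/2$.

### Part (a) and the upper bound in (c)

We have $Q_0\sqrt{H_0/f_0}=e^{\Delta/2}$. By Markov's inequality, with probability at least $1-n^{-2}$,

$$\max_i\log\{H_0/f_0(X_i)\}\le\Delta+6\log n.\tag{D.1}$$

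Let $\mathcal E_n$ be the event on which (D.1) and the conclusions of Lemma 5 and Theorem 2 hold. We claim that, on $\mathcal E_n$, every mixture satisfying (2.1) and $\ell_n(f)\ge\ell_n(f_0)-n$ has

$$\max_j\Gamma_j\le C(B+\Delta+\log n).\tag{D.2}$$

Put $u=M_{(1)}-\log H_0$, and let $(A_j,v_j)$ be a position of $g_j$. By (A.1), the ellipsoid $\{\|A_jx-v_j\|\le t\}$ has $Q_0$-mass at most $Ct^de^{-u}$. This is at most $\epsilon_n$ for $t=c(e^u/n^2)^{1/d}$. By Lemma 5, at least $n/2$ observations lie outside all $K$ ellipsoids. So (A.1) and (D.1) give

$$\log H_0-\Delta-6\log n-1\le\frac{\ell_n(f)}n\le M_{(K)}+C-\frac t2.$$

Thus $c(e^u/n^2)^{1/d}\le u+B+\Delta+C\log n$, which implies $u\le C\log(n+B+\Delta)$. Since $\Gamma_j\le u_++B+\Delta+6\log n$, the claim follows.

Inequality (3.2) is trivial if $\ell_n(f)<\ell_n(f_0)-n$, because $h^2\le2$. Otherwise it follows from (3.1) and (D.2).

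For (3.3), fix $f\in\mathcal F_{K,B}$ and put $Z=\ell_n(f_0)-\ell_n(f)\ge\ell_n(f_0)-\ell_n(\hat f_n)$. Since $EZ_-\le Ee^{-Z}\le1$, we have $EZ_+\le n\,\mathrm{KL}(f_0,f)+1$. Apply (3.2) to $\hat f_n$ and take expectations. The complement of $\mathcal E_n$ contributes at most $Cn^{-2}$.

If $f_0\in\mathcal F_{K,B}$, then its components satisfy $H_0\le e^{M_{(K)}}$ and, by (A.1), $\int\sqrt{f_0}\le C\sqrt Ke^{-M_{(1)}/2}$. Hence $\Delta\le B+\log K+C$, and the upper bound in (3.4) follows.

### Part (b)

We use Assouad's method, with perturbations of the kind used for $K=1$ by Kim & Samworth (2016).

We construct an even log-concave function $\psi$ on the unit ball, with $\max\psi=\psi(0)=1$. We also construct disjoint sets $\pm U_1,\dots,\pm U_J$ outside the ball of radius $1/4$, with $J\ge cmr$, and a way of lowering $\psi$ on each $U_i$, mirrored on $-U_i$. Each modification has squared Hellinger size of order $1/m$. Every combination of modifications is log-concave and has integral of order one. Let $\kappa\ge0$ be a fixed nonzero smooth function supported in the open unit ball.

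*The case $d=1$.* Take $\psi(x)=e^{-x^2}$ on $[-1,1]$ and $t=m^{-1/5}$. There are at least $c/t$ disjoint intervals $U_i=(x_i-t,x_i+t)$ in $(1/4,1)$. On $U_i$, subtract $ct^2\kappa((x-x_i)/t)$ from $\log\psi$. Concavity is preserved for small $c$, and the squared Hellinger size is of order $t^5=1/m$.

*The case $d\ge3$.* Let $\psi$ be the indicator of the unit ball, and put $w=m^{-2/(d+1)}$. There are at least $cw^{-(d-1)/2}=cmr$ disjoint antipodal pairs of caps of height $w$. Each cap has volume of order $1/m$. The modification removes the cap, keeping its base.

*The case $d=2$.* Put $\Lambda=\log m$ and $\psi(x)=(1-\|x\|^2)_+^{1/\Lambda}$. There are at least $c\Lambda$ numbers $w=4^{-k}$ in $[m^{-1/3},1/16]$. For each, let $t=(\Lambda^2/m)^{1/6}w^{-1/4}$, which is uniformly small for large $m$. Consider rotations about the origin of the ellipses

$$U=\{x:(x_1-z)^2/w^2+x_2^2/w\le t^2\},\qquad1-z\in[w,2w].$$

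On $U$, the radius $\|x\|$ varies by at most $Ctw$ and the polar angle by at most $Ct\sqrt w$. For each $w$ we can therefore choose at least $ct^{-2}w^{-1/2}=c(m/\Lambda^2)^{1/3}$ disjoint antipodal pairs. Ellipses for different $w$ are disjoint, so $J\ge c(m\Lambda)^{1/3}\ge cmr$.

On $U$ we have $1-\|x\|^2\asymp w$, $\psi\asymp1$, and $(x\cdot\xi)^2\ge\xi_1^2/8-t^2w\xi_2^2$ for $\xi\in\mathbb R^2$. Hence

$$-\Lambda\,\xi^\top\nabla^2\log\psi(x)\,\xi=\frac{2\|\xi\|^2}{1-\|x\|^2}+\frac{4(x\cdot\xi)^2}{(1-\|x\|^2)^2}\ge c\Big(\frac{\xi_1^2}{w^2}+\frac{\xi_2^2}w\Big).$$

For small $c'>0$, concavity is thus preserved when we subtract

$$\frac{c't^2}\Lambda\,\kappa\Big(\frac{x_1-z}{tw},\frac{x_2}{t\sqrt w}\Big)$$

from $\log\psi$. The squared Hellinger size is of order $t^6w^{3/2}/\Lambda^2=1/m$.

*The mixture.* In each case, modify exactly one member of every pair. All resulting functions have the same maximum and the same integral. Normalize $K$ such functions, translate them to disjoint balls, and mix them with equal weights. This gives a subset of $\mathcal F_{K,0}$ indexed by $\{0,1\}^{KJ}$.

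On this subset, $h^2$ lies between $c/n$ and $C/n$ times the Hamming distance. The $n$-fold products of neighboring densities have Hellinger affinity at least $(1-C/n)^n\ge c$. Assouad's lemma (van der Vaart, 1998, Lemma 24.3) gives a risk of at least $cKJ/n\ge cr$.

### The lower bound in (c)

By (b), we may assume that $KB\ge C_0nr$ for a large constant $C_0=C_0(d)$. Then $B\ge C_0\log n$. Let

$$\frac1n\le\epsilon\le\frac18\min\Big\{1,\frac{KB}n\Big\},\qquad S=\bigcup_{k=0}^{K-1}\big[k(1+\epsilon),\,k(1+\epsilon)+1\big]\times[0,1]^{d-1}.\tag{D.3}$$

Take $f_0=1_S/K\in\mathcal F_{K,0}$, for which $\Delta=0$. We show that, on $\mathcal E_n$, every LCMLE satisfies

$$h^2(\hat f_n,f_0)\ge c\epsilon.\tag{D.4}$$

The largest $\epsilon$ allowed by (D.3) then completes the proof.

*Many components are spikes.* Consider the following competitor. Give weight $1-(K-1)/n$ to the uniform density on $[0,K(1+\epsilon)]\times[0,1]^{d-1}$. For each $i<K$, give weight $1/n$ to the uniform density of height $e^B/\{K(1+\epsilon)\}$ on a ball centered at $X_i$. This mixture belongs to $\mathcal F_{K,B}$, so

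$$\ell_n(\hat f_n)-\ell_n(f_0)\ge(K-1)(B-\log n)-n\epsilon-2K\ge KB/4.$$

Write $\hat f_n=\sum_j\lambda_jg_j$ with (2.1). Call $g_j$ a spike if $M_j>8\log n$, and let $s$ be the number of spikes. By (D.2), a spike has $\Gamma_j\le CB$. Every other component has $\Gamma_j\le9\log n$. Thus (3.1) gives $KB/4\le C(nr+sB)$. For large $C_0$, it follows that $s\ge cK$.

*The remaining components cannot resolve all the gaps.* Let $G=\min\{(K\hat f_n)^{1/2},1\}$, and define $G'$ in the same way with the spikes deleted. With $G_j=\min\{(K\lambda_jg_j)^{1/2},1\}$,

$$G'=\min\Big\{\Big(\sum_{j\text{ not a spike}}G_j^2\Big)^{1/2},1\Big\}.$$

On any line, each $G_j$ is unimodal and has variation at most 2. Hence $G'$ has variation at most $2(K-s)$.

Fix $(x_2,\dots,x_d)\in[0,1]^{d-1}$ and $t\in(0,\epsilon)$. Consider the $2K+1$ points with first coordinates $k(1+\epsilon)-t$ for $0\le k\le K$, and $k(1+\epsilon)+t$ for $0\le k<K$. They lie alternately outside and inside $S$, so $1_S$ has variation $2K$ along them. Consequently the sum of $|G'-1_S|$ over these points is at least $s$. Apply the Cauchy–Schwarz inequality and integrate over $t,x_2,\dots,x_d$. This gives

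$$\int(G'-1_S)^2\ge\frac{\epsilon s^2}{2K+1}\ge cK\epsilon.$$

On the other hand, (A.1) gives

$$\int(G-G')^2\le\sum_{\text{spikes}}\int\min(Kg_j,1)\le\sum_{\text{spikes}}\sqrt K\int\sqrt{g_j}\le CKn^{-3}.$$

Since $\epsilon\ge1/n$, the triangle inequality yields $Kh^2(\hat f_n,f_0)\ge\int(G-1_S)^2\ge cK\epsilon$ for large $n_0$. This proves (D.4). ∎

## Appendix E: Proofs of the corollaries

For fixed $K$ and $f_0\in\mathcal F_K$, we have $\Delta<\infty$. By the Borel–Cantelli lemma, almost surely $\mathcal E_n$ holds for all large $n$.

**Proof of Corollary 1.** Eventually $f_0\in\mathcal F_{K,B_n}$, so $\ell_n(\hat f_n)\ge\ell_n(f_0)$. Then (3.2) gives the stated rate, and hence consistency when $B_n=o(n)$.

Otherwise, $KB_n/n\ge\beta$ along a subsequence, for some $\beta\in(0,1]$. Take the fixed density $f_0=1_S/K$ from (D.3) with $\epsilon=\beta/8$. Along the subsequence, (D.4) holds with probability tending to one. ∎

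**Proof of Corollary 2.** Work on $\mathcal E_n$ with $n$ large. By (D.1), $\ell_n(f_0)\ge-7n\log n$. Suppose that $f$ satisfies (3.5) and that $M:=M_{(K)}\ge15\eta^{-1}\log n$.

Each component has $M_j\le-\eta M$ or $M_j\ge\eta M$. In the first case, $g_j\le e^{-\eta M}$ everywhere. In the second case, (A.1) gives the same bound outside the ellipsoid $\{\|A_jx-v_j\|\le2M+C\}$. This ellipsoid has $Q_0$-mass at most $CH_0(2M+C)^de^{-\eta M}\le\epsilon_n$. By Lemma 5,

$$\ell_n(f)\le KN_dM-(n-KN_d)\eta M\le-n\eta M/2<\ell_n(f_0).$$

Every $f$ in the corollary therefore has $M_{(K)}<15\eta^{-1}\log n$. By (D.1), $\max_j\Gamma_j=O(\log n)$ uniformly over these $f$, and (3.1) completes the proof. ∎
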